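# Sharp Width and Step-Size Exponents for Gradient Descent on Batch-Normalized Shallow ReLU Networks with Constant Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin analysis of two-layer ReLU networks with Batch Norm requires the width $m$ to grow with a bound $\epsilon_N$ on the reciprocal normalization factors. At constant margin in dimension $d$, this bound is $\Omega(\sqrt d)$. We determine how far the requirement can be relaxed when the margin is constant, $\epsilon_N=O(\sqrt d)$, and the dataset has polynomial size. All layers are trained from Gaussian initialization with one constant step size $\eta\le1$ and whole-dataset statistics.

Let $m=\lceil d^\alpha\rceil$ with $\alpha>0$, and let $\eta=d^{-\beta}$. If $\alpha>1$ and $1/2<\beta\le\alpha$, then with high probability gradient descent (GD) and stochastic gradient descent (SGD) have average training error $\tilde O(1/t)$ for $t\le e^{\sqrt d}$. If $\alpha<1$, $\beta<1/2$ or $\beta>\alpha$, there is a dataset of $4d-3$ points on which, with probability at least $0.45$, even the best iterate of full-batch GD misses this rate by a power of $d$.

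For $\alpha<1/3$ the failure is more severe. For every $\eta\le1$ there is such a dataset that GD, with the same probability, does not fit for $\exp(d^{\Omega(1)})$ steps. With the inner layer frozen and $\eta=1/m$, the same network fits it in $\tilde O(d)$ steps.

## 1 Introduction

For shallow ReLU networks without normalization, a constant margin in the tangent features lets GD succeed at polylogarithmic width (Ji & Telgarsky, 2020). The paper *Test error guarantees for batch-normalized shallow ReLU networks trained with gradient descent*, which we call TEG, carries this approach over to batch normalization (BN; Ioffe & Szegedy, 2015).

Besides the margin $\gamma$, the theorems of TEG involve a bound $\epsilon_N$ on the reciprocals of the initial normalization factors. They require width $\tilde\Omega(\epsilon_N^3/\gamma^2)$ and a step size below $1/\epsilon_N$, and they bound the error of SGD by $O(\epsilon_N^4/(\gamma^2t))$. The paper's summary suppresses $\epsilon_N$ and reports width $\tilde O(1/\gamma^2)$.

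However, $\epsilon_N$ is at least of order $\gamma\sqrt d$. At constant margin the guarantee therefore asks for width $d^{3/2}$ and gives error $d^2/t$, at best. We ask how much of this dependence on the dimension is real.

The factor in the error can be removed. The width can be lowered to about $d$, and no further. Dividing by a normalization factor of order $d^{-1/2}$ enlarges the features, and hence the margin, by $\sqrt d$. It also speeds up the inner layer by a factor $d$. In a narrow network, the inner layer can destroy the separating features before the outer layer uses them.

### 1.1 Contributions

The statements below concern constant margin, $\epsilon_N=O(\sqrt d)$, polynomially many examples, width $m=\lceil d^\alpha\rceil$ for fixed $\alpha>0$, and a constant step size $\eta\le1$. Errors are measured on the given dataset. The lower bounds are for full-batch GD and hold with probability at least $0.45$.

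1. **Section 1.4: A hard dataset with constant margin.** We give $4d-3$ points, built from coordinate vectors, that the initial features separate with margin $1/20$.

2. **Section 2: Lower bounds and a matching guarantee.**

   (a) **Stalling.** If $\alpha<1/3$, then for every step size one of these datasets is not fit for $\exp(d^{\Omega(1)})$ steps (Theorem 2.1). So width $\tilde O(1/\gamma^2)$ cannot be a sufficient condition for any polynomial convergence rate. If $\alpha<2/7$, one dataset defeats all step sizes at once.

   (b) **Necessary conditions for a dimension-free rate.** Up to factors $d^{o(1)}$, the rate $1/t$ requires $m\ge d$ and $1/m\le\eta\le d^{-1/2}$ (Theorem 2.2).

   (c) **Sufficiency.** Up to logarithmic factors, the same conditions give this rate for GD and SGD, for $t\le e^{\sqrt d}$ (Theorem 2.3). In this regime the exponent of $\epsilon_N$ in the width is therefore $2$ rather than $3$.

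### 1.2 Related work

**Width under a margin condition.** Ji & Telgarsky (2020) prove that width $\tilde O(\gamma^{-8})$ suffices without normalization. Munteanu et al. (2022) obtain $O(\gamma^{-2}\log n)$ with a coupled initialization. They also prove lower bounds of $\Omega(1/\gamma)$ for representing the labels and $\Omega(\gamma^{-1}\log n)$ for separability at initialization. Liu & Yang (2026) bound the width that random layers need to separate two classes. These lower bounds show that a narrow network lacks good features. In our examples the features are present, and the obstruction is training itself.

**Failure of training.** Holzmüller & Steinwart (2022) and Boursier & Flammarion (2025) give regression problems on which wide ReLU networks fail to reach the optimum. In the latter work the cause is early alignment of the neurons from a small initialization. Our construction also relies on early movement of the inner weights, but it satisfies a constant-margin hypothesis at the default scale. Kunin et al. (2024) study how unequal layer speeds lead to feature learning.

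**Normalization and step size.** It is well known that normalization makes the effective step size depend on the scale of the weights. Arora et al. (2019) use this to prove convergence to stationary points without tuning. Dukler et al. (2020) split the tangent kernel of a weight-normalized network into two parts whose relative size depends on that scale. Cao et al. (2023) and Gao et al. (2026) study implicit bias and instability in linear models with BN.

**Proof techniques.** Our upper bound uses the Euclidean potential and perceptron argument of Ji & Telgarsky (2020), Telgarsky (2022) and TEG, applied to the outer layer alone. As in Wu et al. (2024), the reference parameter grows with the step size. The oscillation in Appendix E is a network version of the two-point examples used for large-step logistic regression (Wu et al., 2024; Wen et al., 2026).

### 1.3 Notation

**Architecture and initialization.** We use the model of TEG. The data $(x_i,y_i)_{i\le n}$ are centered, with $\|x_i\|\le1$, $y_i\in\{\pm1\}$ and $\Sigma=\frac1n\sum_ix_ix_i^\top$. For $W=(a,c,V)$, $\epsilon\ge0$ and $\sigma(z)=\max(z,0)$, set
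$$N_j=\sqrt{v_j^\top\Sigma v_j+\epsilon},\qquad z_{ji}=\frac{\langle v_j,x_i\rangle}{N_j},\qquad \phi_{ji}=\sigma(c_jz_{ji}),\qquad f_i=\sum_{j\le m}a_j\phi_{ji}.$$
Write $\phi_i=(\phi_{ji})_j$. Initially $a_j\sim\mathcal N(0,1/m)$ and $v_j\sim\mathcal N(0,I/d)$ independently, and $c_j=1$. An argument in parentheses denotes time.

**GD and SGD.** Let $\ell(z)=\ln(1+e^{-z})$ and $g(z)=|\ell'(z)|=1/(1+e^z)$. Both methods take the form
$$W^+=W+\eta\sum_ir_iy_i\,\partial_Wf_i .$$
For GD, $r_i=g(y_if_i)/n$. For SGD, $r_i=g(y_if_i)$ for one uniformly drawn index, and the other weights vanish. Any value $\sigma'(0)\in[0,1]$ is allowed. Gradients pass through the normalization:
$$\nabla_{v_j}z_{ji}=(x_i-z_{ji}\Sigma v_j/N_j)/N_j.\tag{1}$$

**Error.** Let $\operatorname{err}(W)$ be the fraction of examples with $y_if_i\le0$. This is the training error, or equivalently the test error under the uniform distribution on the dataset. Our lower bounds also hold if an output of $0$ is assigned a fixed label, after negating all labels if necessary.

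### 1.4 Margin and the hard dataset

**Definition 1.1.** Let $\gamma\in(0,1]$ and $\epsilon_N,K\ge1$. The initialization is *$(\gamma,\epsilon_N,K)$-good* if the following hold at time $0$, for all $i$ and $j$.

1. $y_i\langle\bar a,\phi_i\rangle\ge\gamma\sqrt m$, for one vector $\bar a$ with $\|\bar a\|\le1$.
2. $1/N_j\le\epsilon_N$.
3. $\|a\|\le2$, and $\sqrt m|a_j|$, $|z_{ji}|$, $|f_i|$ are at most $K$.

Condition 1 is Assumption 1.2 of TEG with $\gamma_c=0$ and no displacement of $V$, scaled as in its equation (28). Condition 2 is its Assumption 1.1. Given condition 2, Gaussian tail bounds give condition 3 with $K=O((1+\epsilon_N/\sqrt d)\ln(2mn/\delta))$, outside an event of probability $\delta+e^{-m/2}$.

With probability at least $1-e^{-m/2}$ we have $\|V(0)x_1\|\le2\sqrt{m/d}$. Condition 1 then forces $\max_j1/N_j\ge\gamma\sqrt d/2$. So a constant margin requires $\epsilon=O(1/d)$, and $\epsilon_N=\Theta(\sqrt d)$ is its most favorable case.

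**Definition 1.2 (Two-cloud dataset).** Let $k=d-1$, $U=\{\pm e_1,\dots,\pm e_k\}$, $d^{-1/2}\le\xi\le1/4$ and $\xi'=\xi+1/(2k)$. The dataset $\mathcal S_\xi$ consists of the following $n=4d-3$ points.

| Points | Input | Label |
|---|---|---|
| long, one for each $u\in U$ | $u/2-\xi'e_d$ | $+1$ |
| short, one for each $u\in U$ | $u/4+\xi e_d$ | $+1$ |
| special, with index $\circ$ | $e_d$ | $-1$ |

The choice of $\xi'$ makes the mean exactly zero.

**Proposition 1.3.** *Fix $\alpha,\iota>0$. Let $m=\lceil d^\alpha\rceil$, $\epsilon\in[0,1/d]$ and $d^{-1/2}\le\xi\le d^{-\iota}$. With probability $1-o(1)$ as $d\to\infty$, the initialization is $(1/20,3\sqrt d,\ln^2d)$-good for $\mathcal S_\xi$.*

## 2 Formal statements and proof sketches

In the two lower bounds, $\alpha>0$ is fixed, $m=\lceil d^\alpha\rceil$, $\epsilon\in[0,1/d]$ and $\eta\in(0,1]$. The dimension is sufficiently large in terms of the fixed exponents only. "Good" means $(1/20,3\sqrt d,\ln^2d)$-good.

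**Theorem 2.1 (Stalling).** *Fix $0<\theta\le\min(\alpha,1)/40$, put $h=\max(\eta,1/m)$, and suppose*
$$\min(dh^2,\ mdh^4)\ge d^{8\theta}.\tag{2}$$
*Then there is a $\xi$ such that, with probability at least $0.45$, the initialization is good for $\mathcal S_\xi$ and GD satisfies*
$$\operatorname{err}(W_t)\ge1/n\qquad\text{for all }t\le\exp(d^\theta/8)/\eta .$$
*If $\alpha<1/3$ and $\theta$ is small enough, then (2) holds for every $\eta\in(0,1]$. If $\alpha<2/7$ and $\theta$ is small enough, one $\xi$ and one event work for all these $\eta$.*

The proof has four ideas. Let $w_j$ be the last coordinate of $v_j$.

1. Since ReLU is homogeneous, a short point has about half the output of its long partner. When the mean output is positive, the short cloud therefore receives more gradient weight.
2. The clouds are offset in opposite directions along $e_d$. The imbalance moves each $w_j$ in the direction of $\operatorname{sgn}(a_j)$, at a speed amplified by $1/N_j$. The offsets are so small that this movement hardly helps to fit the clouds, so it persists.
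3. Every neuron then either has a substantial positive outer weight or has $w_j<0$. No neuron with a negative outer weight is active on the special point.
4. The special point cannot repair this. Its gradient switches an active neuron off before it can change the sign of that neuron's outer weight.

**Theorem 2.2 (No dimension-free rate).** *Fix $\iota>0$, and suppose that*
$$\alpha<1,\qquad\text{or}\qquad\eta\le d^{-\alpha-\iota},\qquad\text{or}\qquad\eta\ge d^{-1/2+\iota}.$$
*Then there are a $\xi$ and a time $t\le d^2$ such that, with probability at least $0.45$, the initialization is good for $\mathcal S_\xi$ and GD satisfies*
$$\min_{s<t}\operatorname{err}(W_s)\ge d^{\theta'}/t .$$
*Here $\theta'>0$ depends only on $\alpha$ and $\iota$.*

Small steps barely change the outputs, and large steps stall by Theorem 2.1. For intermediate steps and $\alpha<1$ we enlarge $\xi$. The inner layer then overshoots at every step, and the two clouds take turns being misclassified.

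We now give the matching guarantee, which holds for arbitrary data.

**Theorem 2.3 (GD and SGD guarantees).** *There is an absolute constant $C$ with the following property. Suppose the initialization is $(\gamma,\epsilon_N,K)$-good, $t\ge1$, and*
$$m\ge\frac{CK\epsilon_N(K\epsilon_N+\ln t)}{\gamma^2},\qquad\eta\le\frac{\gamma^2}{CK^3\epsilon_N}.$$
*Then GD satisfies*
$$\frac1t\sum_{s<t}\operatorname{err}(W_s)\le\frac C{\gamma^2t}\Big(K^2+\frac{K+\ln t}{\eta m}\Big).$$
*With probability at least $1-\delta$, SGD satisfies the same bound with $8\ln(1/\delta)/t$ added.*

*If $V$ alone is given a step size in $[0,\eta/\epsilon_N^2]$, these conclusions hold with $\epsilon_N$ replaced by $1$ in the conditions on $m$ and $\eta$.*

The last statement locates the cause of the lower bounds. With the inner layer slowed or frozen and $\eta=1/m$, some iterate fits $\mathcal S_\xi$ within $\tilde O(d)$ steps, for every $\alpha>0$.

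For $\gamma=1/20$, $\epsilon_N=3\sqrt d$, polynomial $n$ and $\eta=d^{-\beta}\le1$, the three theorems give the following picture.

| Exponents | Worst-case behavior of GD |
|---|---|
| $\alpha>1$ and $1/2<\beta\le\alpha$ | average error $\tilde O(1/t)$ for $t\le e^{\sqrt d}$ |
| $\alpha<1$, or $\beta<1/2$, or $\beta>\alpha$ | this rate fails by a power of $d$ |
| $\min(\alpha,\beta)<\min\big(\frac12,\frac{1+\alpha}4\big)$ | no fit for $\exp(d^{\Omega(1)})$ steps |

The first two rows cover all exponents except part of their common boundary. The step size of TEG has $\beta=1/2+\alpha/3$, which lies in the first row at its widths. There its factor $\epsilon_N^4$ can be replaced by logarithms.

## 3 Conclusion and open problems

At constant margin and $\epsilon_N=\Theta(\sqrt d)$, the exponents of width and step size that give GD a dimension-free rate are now determined, apart from boundary cases. Three questions remain.

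**Intermediate widths.** For $1/3\le\alpha<1$ we show that the fast rate fails, by a small power of $d$. We do not know whether sufficiently small steps always fit the data in polynomial time.

**Other training rules.** Our lower bounds do not cover SGD, step-size schedules or $\eta>1$. Do the same exponents govern SGD?

**Small margins.** We do not claim that Theorem 2.3 is sharp when $\gamma$ is small or $\epsilon_N\gg\sqrt d$.

## A Gaussian concentration and the margin

Appendices A–E concern GD on $\mathcal S_\xi$. Fix $0<\theta\le\min(\alpha,1)/40$, put $\omega=d^\theta$, and assume
$$d^{-1/2}\le\xi\le\omega^{-7}.\tag{3}$$
Note that $m,d\ge\omega^{40}$.

We write $X\lesssim Y$ for $|X|\le d^{o(1)}Y$, and $X=X'\pm Y$ for $X-X'\lesssim Y$. The symbols $O,\Omega,\asymp$ hide absolute constants. All hidden factors are uniform over neurons, examples, times and step sizes. No induction hypothesis below contains a hidden factor.

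Write $v_j=(b_j,w_j)\in\mathbb R^k\times\mathbb R$. From now until Appendix F, the index $i$ ranges over the *positive* examples. We write these as $x_i=\rho_iu_i/2+\xi_ie_d$, where $(\rho_i,\xi_i)=(1,-\xi')$ for long points and $(1/2,\xi)$ for short points.

The covariance is $\Sigma=\operatorname{diag}(\lambda I_k,\lambda')$, with $\lambda=5/(8n)$ and $\lambda'=O(\xi^2)$. Define
$$\nu=\sqrt{\lambda+\epsilon},\qquad\kappa=\frac1{2\nu\sqrt d}\in[0.46,1.27],\qquad\varsigma^2=\kappa^2\Big(\frac12-\frac1{2\pi}\Big),$$
$$Z_{ju}=\sqrt d\,\langle v_j(0),u\rangle,\qquad F_u=\kappa\sum_ja_j(0)\sigma(Z_{ju}),\qquad\bar F=\frac\kappa{\sqrt{2\pi}}\sum_ja_j(0).$$

**Lemma A.1.** *With probability at least $0.458-o(1)$, the following hold for all indices.*

1. *$\|a(0)\|=1+o(1)$. The quantities $\sqrt m|a_j(0)|$, $|Z_{ju}|$, $\sqrt d|w_j(0)|$ and $|F_u|$ are at most $C_\alpha\sqrt{\ln d}$. Moreover,*
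$$N_j(0)/\nu=1\pm\xi,\qquad z_{ji}(0)=\rho_i\kappa Z_{ju_i}\pm\xi,\qquad f_i(0)=\rho_iF_{u_i}\pm\xi .$$
2. *If $u'\notin\{u,-u\}$, then $\frac1m\sum_j\sigma(Z_{ju})\sigma(Z_{ju'})=\frac1{2\pi}\pm m^{-1/2}$. Also $\sum_{j:Z_{ju}\ge1}a_j(0)^2\ge1/10$.*
3. *For each $j$, the empirical distribution function of $(Z_{ju})_{u\in U}$ is uniformly within $d^{-1/2+o(1)}$ of the standard normal one.*
4. *$\bar F\in[0.01,2]$ and $\frac1{2k}\sum_ue^{|F_u|}=O(1)$. For each $j$, the empirical distribution function of the $k$ numbers $(F_u)_{u:Z_{ju}>0}$ is uniformly within $o(1)$ of that of $\mathcal N(\bar F,\varsigma^2)$.*

*Proof.* All union bounds are over polynomially many events.

We first treat the claims that hold with probability $1-o(1)$. Gaussian tails and Bernstein's inequality give item 2, the bounds on $a$, $Z$ and $w$, and $\|b_j(0)\|^2=1\pm d^{-1/2}$. Since $N_j^2=\lambda\|b_j\|^2+\lambda'w_j^2+\epsilon$, the estimates for $N_j(0)$ and $z_{ji}(0)$ follow. Given $V(0)$, the difference $f_i(0)-\rho_iF_{u_i}$ is then a centered Gaussian with standard deviation $\lesssim\xi$. Item 3 is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, applied to $(Z_{je_l})_{l\le k}$ and to its negative.

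The standard normal $\sum_ja_j(0)$ lies in $[0.1,3]$ with probability greater than $0.458$, and then $\bar F\in[0.01,2]$. Condition on such an $a(0)$ that also satisfies the bounds above.

Each $F_u$ has mean $\bar F$ and is an $O(1)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration bounds $\max_u|F_u|$ and gives $\mathbb Ee^{2|F_u|}=O(1)$. The pairs $(F_{e_l},F_{-e_l})$ are independent, so Chebyshev's inequality bounds the average of $e^{|F_u|}$.

Finally, fix $j$. The numbers $(F_u)_{u:Z_{ju}>0}$, one from each pair, are independent copies of
$$\kappa a_j(0)|Z_j|+\kappa\sum_{j'\ne j}a_{j'}(0)\sigma(Z_{j'}),$$
where $Z_1,\dots,Z_m$ are independent standard normals. This sum has mean $\bar F+o(1)$ and variance $\varsigma^2+o(1)$. The absolute third moments of its terms sum to $O(\|a(0)\|_\infty)=o(1)$. The Berry–Esseen theorem and DKW finish the proof. ∎

*Proof of Proposition 1.3.* Choose $\theta$ small enough that (3) holds. We use only the first part of the preceding proof. It gives $1/N_j(0)\le(2\kappa+o(1))\sqrt d\le3\sqrt d$. Condition 3 of Definition 1.1 then holds with $K=\ln^2d$.

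Put $Y_j=\sqrt d\,w_j(0)$, so that $z_{j\circ}(0)=2\kappa Y_j+o(1)$. Take $\bar a_j=(1-2\cdot\mathbf 1[Y_j>1])/\sqrt m$. With $Y$ standard normal, Bernstein's inequality gives, uniformly in $i$,
$$\frac{\langle\bar a,\phi_i(0)\rangle}{\sqrt m}=\frac{\rho_i\kappa}{\sqrt{2\pi}}\big(1-2\Pr(Y>1)\big)+o(1)\ge0.13\kappa,$$
$$-\frac{\langle\bar a,\phi_\circ(0)\rangle}{\sqrt m}=\frac{2\kappa}{\sqrt{2\pi}}\big(2e^{-1/2}-1\big)+o(1)\ge0.16\kappa .$$
Both exceed $1/20$. ∎

In Appendices B–E we work on the event where Lemma A.1 and Proposition 1.3 both hold. It has probability at least $0.45$ for large $d$, and for a given $\xi$ it does not depend on $\eta$. The rest of the argument is deterministic.

## B Normalization factors

With sums over positive examples, define
$$R=\sum_ir_i,\qquad\hat R=n\max_ir_i\in[R,1],\qquad G_j=\sum_ir_i\sigma(z_{ji}),\qquad H_j=\frac{r_\circ\sigma(w_j)}{N_j},$$
$$D_j=\sum_ir_i\sigma'(z_{ji})\xi_i-\frac{G_j\lambda'w_j}{N_j},\qquad p_j=r_\circ\sigma'(w_j)\Big(1-\frac{\lambda'w_j^2}{N_j^2}\Big).$$
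By (1), when $c_j>0$ the GD update is exactly
$$\begin{aligned}
a_j^+&=a_j+\eta c_j(G_j-H_j),\\
c_j^+&=c_j+\eta a_j(G_j-H_j),\\
b_j^+&=b_j+\frac{\eta a_jc_j}{N_j}\Big(\frac12\sum_ir_i\sigma'(z_{ji})\rho_iu_i-(G_j-H_j)\frac{\lambda b_j}{N_j}\Big),\\
w_j^+&=w_j+\frac{\eta a_jc_j}{N_j}(D_j-p_j).
\end{aligned}\tag{4}$$

Call $W$ *regular* if, for all $j$ and all positive $i$,
$$|c_j-1|,\quad|N_j/\nu-1|,\quad|z_{ji}-\rho_i\kappa Z_{ju_i}|\quad\text{are at most }\omega^{-2}.$$
The initialization is regular.

At a regular point, averaging $z_{ji}$ over the short points for $u$ and $-u$ gives $\xi|w_j|/N_j\le\omega^{-2}$. Consequently
$$\begin{gathered}
z_{ji}\lesssim1,\qquad G_j\lesssim R,\qquad D_j=\sum_ir_i\sigma'(z_{ji})\xi_i\pm\omega^{-2}\xi R,\\
0\le p_j\le1/n,\qquad H_j\le\min\big(d^{-1/2},\ 2p_j|w_j|/N_j\big).
\end{gathered}\tag{5}$$
By Lemma A.1(3), for each $j$ we also have
$$\sigma'(z_{ji})=\mathbf 1[Z_{ju_i}>0]\quad\text{for all but an }O(\omega^{-2})\text{ fraction of the }i.\tag{6}$$

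The next lemma shows that only the last coordinate changes the features to first order.

**Lemma B.1.** *Suppose $W_0,\dots,W_{t-1}$ are regular. Let $P,\zeta\le\omega^{-3}$ satisfy, for all $j$,*
$$\eta\sum_{s<t}|a_j(s)|\big(\hat R(s)+H_j(s)\big)\lesssim P,\qquad\xi\sqrt d\,\big(w_j(t)-w_j(0)\big)\lesssim\zeta .$$
*Then $W_t$ is regular, and*
$$\phi_{ji}(t)=\sigma\Big(z_{ji}(0)+\frac{\xi_i(w_j(t)-w_j(0))}\nu\Big)\pm\big(P+\zeta(\zeta+\xi)\big).$$

*Proof.* By (4) and (5), $c_j(t)=1\pm P$.

Each step multiplies $b_j$ by a scalar and adds a vector. Since $\lambda/N_j^2=O(1)$, the absolute deviations of the scalars from $1$ sum to $\lesssim P$. Each coordinate occurs in only four examples, so the sup norms of the added vectors sum to $\lesssim P/\sqrt d$. As $\|b_j(0)\|_\infty\lesssim d^{-1/2}$, we obtain
$$\|b_j(t)-b_j(0)\|_\infty\lesssim P/\sqrt d,\qquad\|b_j(t)\|^2=\|b_j(0)\|^2\pm P .$$
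Also $d\lambda'(w_j(t)^2-w_j(0)^2)\lesssim\zeta(\zeta+\xi)$. With $\Delta=P+\zeta(\zeta+\xi)$, it follows that $N_j(t)/N_j(0)=1\pm\Delta$ and $N_j(t)/\nu=1\pm(\xi+\Delta)$.

Substitute these estimates into
$$z_{ji}(t)=z_{ji}(0)\frac{N_j(0)}{N_j(t)}+\frac{\rho_i\langle b_j(t)-b_j(0),u_i\rangle}{2N_j(t)}+\frac{\xi_i(w_j(t)-w_j(0))}{N_j(t)}.$$
This gives the formula for $\phi_{ji}(t)$. All three deviations in the definition of regularity are $\lesssim\omega^{-3}$, so $W_t$ is regular. ∎

## C Drift along the last coordinate

**Lemma C.1.** *Suppose $W$ is regular and, for some $M\ge0$ and all positive $i$,*
$$|f_i-\rho_i(F_{u_i}+M)|\le2\omega^{-1/2}.$$
*Then, for every $j$,*
$$R\asymp e^{-M/2},\qquad\hat R\lesssim R,\qquad G_j=\Omega(R),\qquad D_j\asymp\xi R .$$
*In particular $D_j>0$. If $M\le1$, then also $4D_j/\xi\le2/3$ and $\operatorname{err}(W)=\Omega(1)$.*

*Proof.* We have $nr_i\le e^{-f_i}\le2e^{|F_{u_i}|}e^{-\rho_iM}$. By Lemma A.1, the short points have total weight $O(e^{-M/2})$, the long points have total weight $O(e^{-M})$, and $\hat R\lesssim e^{-M/2}$.

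Fix $j$. By items 3 and 4 of Lemma A.1 and Markov's inequality, at least a tenth of the $u\in U$ satisfy both $Z_{ju}\ge1$ and $|F_u|=O(1)$. Their short points have $z_{ji}\ge0.2$ and $nr_i=\Omega(e^{-M/2})$. This proves the claims about $R$, $\hat R$ and $G_j$.

Together with (5), it also gives $D_j=O(\xi R)$ and
$$D_j\ge\xi\big(\Omega(e^{-M/2})-O(e^{-M})\big).$$
So $D_j\asymp\xi R$ once $M$ exceeds an absolute constant $M_0\ge1$.

Now let $M\le M_0$, and put $\psi(x)=g(x/2)-g(x)$. This function is odd, has bounded variation, and takes values in $(0,1/2)$ for $x>0$. By (5), (6) and Lemma A.1(4),
$$\frac{4D_j}\xi=\frac1k\sum_{u:Z_{ju}>0}\psi(F_u+M)+o(1)=\Psi(\bar F+M)+o(1).$$
Here, with $\varphi_\varsigma$ the density of $\mathcal N(0,\varsigma^2)$,
$$\Psi(y)=\int_0^\infty\psi(x)\big(\varphi_\varsigma(x-y)-\varphi_\varsigma(x+y)\big)\,dx .$$
For $y>0$ we have $0<\Psi(y)<1/2$. The pair $(\bar F+M,\varsigma)$ lies in a fixed compact subset of $(0,\infty)^2$, so $\Psi(\bar F+M)=\Omega(1)$. This proves the remaining claims about $D_j$.

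Finally, if $M\le1$, Lemma A.1(4) shows that a constant fraction of the $u$ have $F_u\le-2$. Their points are misclassified. ∎

## D Stalling

**Proposition D.1.** *Let $h=\max(\eta,1/m)$. In addition to (3), suppose*
$$d\xi h^2\ge\omega,\qquad d\xi^2\le\omega^{-6}\min(m,\sqrt m/h).\tag{7}$$
*Then $\operatorname{err}(W_t)\ge1/n$ whenever $\eta t\le e^{\omega/8}$.*

*Proof.* Set
$$P=\frac{\omega h}{\sqrt m},\qquad S=d^{-1/2}+\xi\sqrt d\,P,\qquad\zeta=\xi\sqrt d\,S=\xi+d\xi^2P .$$
Conditions (3) and (7) give $dh^2\ge\omega^8$ and $\xi\le\omega^{-3}\sqrt{m/d}\le\omega^{-7}h\sqrt m$. Hence
$$S\le2\omega^{-2}h,\qquad P,S\le\zeta\le2\omega^{-5}\min(1,h\sqrt m).\tag{8}$$

Let $t_1=\lceil h/\eta\rceil$, so that $h\le\eta t_1\le2h$. Define
$$\tau_t=\eta\sum_{s<t}R(s),\qquad M_t=\frac{\kappa^2m\eta}{2\pi}\sum_{s<t}\sum_i\rho_ir_i(s),\qquad E_j(t)=\eta\sum_{s<t}c_j(s)H_j(s).$$
Then $M_t\asymp m\tau_t$. The quantity $E_j$ is the total decrease of $a_j$ caused by the special point.

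We prove four statements by induction on $t$, for $\eta t\le e^{\omega/8}$. The absolute constant $q>0$ is chosen in Step 4.

- **(H1)** $W_t$ is regular.
- **(H2)** $E_j(t)\le\omega^{-2}h$ for all $j$.
- **(H3)** $|f_i(t)-\rho_i(F_{u_i}+M_t)|\le\omega^{-3/2}(1+M_t)$ for all positive $i$.
- **(H4)** If $t\ge t_1$ and $w_j(t)\ge0$, then $a_j(t)\ge qh$.

They hold at time $0$ by Lemma A.1. Assume they hold at all times before $t\ge1$.

**Step 1: The total weight of the clouds.** Call a step $s<t$ *live* if $M_s\le\omega$. The live steps form an initial segment, and by (H3) Lemma C.1 applies to each of them.

If $s<t_1$, then either $s=0$ or $\eta s<1/m$. So $M_s\le1$, and any such step before $t$ is live with $R(s)=\Omega(1)$. In particular $\tau_1=\Omega(\eta)$, whence
$$mh\le1+m\eta=O(1+M_s)\qquad(1\le s\le t).\tag{9}$$

At a step that is not live, (H3) gives $f_i\ge\omega/3$ for all positive $i$. The sum of $\eta\hat R$ over these steps is therefore at most $e^{\omega/8-\omega/3}\le e^{-\omega/5}$. This is smaller than every power of $1/d$. It follows that $\tau_t=O(\omega/m+\eta)$, which is both $O(\omega h)$ and $O(1)$.

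By (4), $a_j(s)\lesssim m^{-1/2}+\tau_s+E_j(s)$. This is always $\lesssim1$. On live steps it is $\lesssim m^{-1/2}$: for $s\ge1$, both $\tau_s$ and $E_j(s)$ are $O(\omega/m)$, the latter by (H2) and (9). Since $\hat R\lesssim R$ on live steps,
$$\eta\sum_{s<t}|a_j(s)|\hat R(s)\lesssim P.\tag{10}$$

**Step 2: The special point has little effect.** Write the increment of $w_j$ as a *drift* $\eta a_jc_jD_j/N_j$ minus a *push* $\eta a_jc_jp_j/N_j$.

By (5) and (10), the absolute drifts sum to $\lesssim\xi\sqrt dP\le S$. Each push is $\lesssim\eta/\sqrt d$, so the absolute pushes before time $t_1$ sum to $\lesssim d^{-1/2}$.

From time $t_1$ on, a nonzero push requires $w_j\ge0$, and it is then positive by (H4). Consider the last such push before time $t$, if there is one. At that step $w_j\ge0$. So the earlier pushes from time $t_1$ on sum to at most $|w_j(0)|$, plus the absolute drifts, plus the absolute pushes before $t_1$.

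Thus all absolute pushes sum to $\lesssim S$, and $w_j(s)\lesssim S$ for every $s\le t$. The last bound in (5) now gives
$$\eta\sum_{s<t}|a_j(s)|H_j(s)\lesssim S^2.\tag{11}$$
By (8), (10) and (11), Lemma B.1 applies with both of its parameters equal to $\zeta$. This proves (H1) and shows that
$$\phi_{ji}(t)=\phi_{ji}(0)\pm\zeta.\tag{12}$$

By (5), the steps before $t_1$ contribute $O(h/\sqrt d)$ to $E_j(t)$. At later steps, $H_j>0$ implies $a_j\ge qh$. By (11) and (8), these steps contribute $\lesssim S^2/h\lesssim\omega^{-4}h$. This proves (H2).

**Step 3: The outputs.** By (4),
$$\begin{aligned}
f_i(t)-f_i(0)={}&\sum_ja_j(0)\big(\phi_{ji}(t)-\phi_{ji}(0)\big)-\sum_jE_j(t)\phi_{ji}(t)\\
&+\eta\sum_{s<t}\sum_{i'}r_{i'}(s)\langle\phi_{i'}(s),\phi_i(t)\rangle .
\end{aligned}$$
By (12), (8) and (H2), the first two terms are $\lesssim\sqrt m\,\zeta+\omega^{-2}mh\lesssim\omega^{-2}mh$.

For the third term, regularity and Lemma A.1(2) give
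$$\langle\phi_{i'}(s),\phi_i(t)\rangle=\frac{m\kappa^2\rho_i\rho_{i'}}{2\pi}\pm\omega^{-2}m,$$
except for the four $i'$ with $u_{i'}\in\{u_i,-u_i\}$. These four have inner products $\lesssim m$ and total weight $\lesssim(\tau_t+e^{-\omega/5})/d$.

So the third term is $\rho_iM_t\pm\omega^{-2}(1+M_t)$. With (9) and Lemma A.1(1), this proves (H3).

**Step 4: Neurons with a small or negative outer weight are switched off.** Suppose $t\ge t_1$ and $a_j(t)<qh$. Let $T_s$ be the sum of $\eta R$ over the live steps in $[s,t)$.

By Step 1 and Lemma C.1, there is an absolute constant $q_1\in(0,1)$, independent of $q$, with three properties:

- $T_0\ge q_1h$.
- $c_jG_j\ge q_1R$ on live steps.
- The drift at a live step $s$ is $\xi\sqrt d\,a_j(s)(T_s-T_{s+1})$ times a factor in $[q_1,1/q_1]$.

Set $q=q_1^3/8$. Since $G_j\ge0$ at every step, (H2) gives, for live $s$,
$$a_j(s)\le a_j(t)+E_j(t)-q_1T_s\le2qh-q_1T_s .$$

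Let $\Phi(x)=x/q_1$ for $x\ge0$ and $\Phi(x)=q_1x$ for $x<0$. This function is increasing. So the sum of the live drifts, divided by $\xi\sqrt d$, is at most
$$\begin{aligned}
\sum_{s\text{ live}}\Phi(2qh-q_1T_s)(T_s-T_{s+1})&\le\int_0^{T_0}\Phi(2qh-q_1y)\,dy\\
&=\frac{(2qh)^2}{2q_1^2}-\frac{(q_1T_0-2qh)^2}2\ \le\ -\frac{q_1^4h^2}4 .
\end{aligned}$$
By (7), the live drifts sum to at most $-q_1^4\omega/(4\sqrt d)$.

The initial value $w_j(0)$, the other drifts and the pushes before $t_1$ together contribute $\lesssim d^{-1/2}$. The later pushes only decrease $w_j$. Hence $w_j(t)<0$. This proves (H4) and completes the induction.

For $t<t_1$ we have $M_t\le1$, so Lemma C.1 gives $\operatorname{err}(W_t)=\Omega(1)$. For $t\ge t_1$, (H4) gives
$$f_\circ(t)=\sum_ja_jc_j\sigma(w_j)/N_j\ge0,$$
so the special point is misclassified. ∎

*Proof of Theorem 2.1.* Take $\xi=\max(d^{-1/2},\omega/(dh^2))$. By (2), this satisfies (3) and the first part of (7).

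If $\xi=d^{-1/2}$, the second part of (7) follows from $\sqrt m\ge\omega^6$ and $h\le1$. Otherwise $d\xi^2=\omega^2/(dh^4)$, and the second part amounts to $mdh^4\ge\omega^8$ and $d\sqrt m\,h^3\ge\omega^8$. Both follow from (2), since $d\sqrt m\,h^3$ is the geometric mean of $dh^2$ and $mdh^4$. Now apply Proposition D.1.

Since $h\ge1/m$, the left side of (2) is at least $d/m^3$. This gives the claim for $\alpha<1/3$.

If $\alpha<2/7$, choose $\theta$ so small that $\omega^8m^{7/2}\le d$, and take $\xi=\max(d^{-1/2},\omega m^2/d)$. Then (3) holds, $d\xi/m^2\ge\omega$ and $d\xi^2\le\omega^{-6}\sqrt m$. So (7) holds for all $h\in[1/m,1]$ at once. ∎

## E Small steps and oscillation

**Proposition E.1.** *In each of the following cases, $\operatorname{err}(W_t)=\Omega(1)$ for all $t\le\omega$.*

*(a) $\eta m\le\omega^{-2}$ and $\xi=d^{-1/2}$.*

*(b) $m\le2d\omega^{-40}$, $\ \eta m>\omega^{-2}$, $\ md\eta^4<\omega^8$ and $d\xi^2=\omega^3m$.*

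*Proof.* In both cases (3) holds, $d\xi^2\le\omega^3m$ and $\eta\sqrt m\le2\omega^{-8}$. Put
$$\Gamma=\eta d\xi^2,\qquad P=\eta\omega/\sqrt m,\qquad\zeta=\omega\Gamma/\sqrt m,$$
so that $P\le\zeta\le2\omega^{-4}$.

Suppose $t\le\omega$ and all earlier iterates are regular. By (4) and (5), for $s\le t$,
$$a_j(s)-a_j(0)\lesssim\eta\omega\lesssim\omega^{-7}m^{-1/2}.\tag{13}$$
At the earlier iterates we also have $\hat R+H_j\le2$ and $D_j-p_j\lesssim\xi$. So the hypotheses of Lemma B.1 hold. By induction, all iterates up to time $\omega$ are regular, and
$$f_i(t)=\sum_ja_j(0)\,\sigma\Big(z_{ji}(0)+\frac{\xi_i(w_j(t)-w_j(0))}\nu\Big)\pm\big(\eta m\omega+\Gamma\omega^{-3}\big).\tag{14}$$

**Case (a).** Here $\Gamma=\eta$, and the sum in (14) differs from $f_i(0)$ by $\lesssim\sqrt m\,\zeta=\eta\omega$. Thus $f_i(t)=\rho_iF_{u_i}\pm\omega^{-1}$. Lemma C.1 with $M=0$ gives the claim.

**Case (b).** Here $\Gamma=\omega^3\eta m>\omega$, so the error term in (14) is $\lesssim\Gamma\omega^{-2}$.

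Lemma C.1 handles $t=0$. It also shows that $\chi_j=4D_j(0)/\xi$ lies in $[\chi_*,2/3]$ for an absolute constant $\chi_*>0$. For $t\ge1$, put $\chi_j(t)=\chi_j$ if $t$ is odd and $\chi_j(t)=\chi_j-1$ if $t$ is even. We claim that, for $1\le t\le\omega$,
$$\Big|\frac{\xi(w_j(t)-w_j(0))}\nu-\kappa^2\Gamma\chi_j(t)a_j(0)\Big|\le\frac{t\,\Gamma}{\omega^{3/2}\sqrt m}.\tag{15}$$

By (4), (13), regularity and $p_j/\xi\le d^{-1/2}$, each step satisfies
$$\frac{\xi(w_j^+-w_j)}\nu=\kappa^2\Gamma a_j(0)\frac{4D_j}\xi\pm\frac\Gamma{\omega^2\sqrt m}.\tag{16}$$
This gives (15) for $t=1$.

Assume (15) at time $t$. We have $\|a(0)\|_1\le2\sqrt m$ and $f_i(0)=o(\Gamma)$. So (14) becomes
$$f_i(t)=\sum_ja_j(0)\Big[\sigma\Big(z_{ji}(0)+\frac{\xi_i}\xi\kappa^2\Gamma\chi_j(t)a_j(0)\Big)-\sigma\big(z_{ji}(0)\big)\Big]+o(\Gamma).$$
Since $\sigma$ is nondecreasing, every nonzero summand has the sign of $\xi_i\chi_j(t)$. This sign does not depend on $j$.

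The shifts inside $\sigma$ are $\lesssim\Gamma/\sqrt m$, hence $o(1)$. So $\sigma$ is linear along the shift whenever $Z_{ju_i}\ge1$. By Lemma A.1(2), those neurons alone contribute $\Omega(\Gamma)$ in absolute value.

It follows that at odd $t$ all short points have $f_i\ge\Omega(\Gamma)$ and all long points have $f_i\le-\Omega(\Gamma)$. At even $t$ the clouds exchange roles. In either case $\operatorname{err}(W_t)\ge2k/n$.

Moreover, $nr_i$ is within $e^{-\Omega(\omega)}$ of $1$ on the misclassified cloud, and of $0$ on the other. By (5) and (6),
$$4D_j(t)/\xi=(-1)^t\pm\omega^{-2}.$$
Substituting this into (16) gives (15) at time $t+1$. ∎

*Proof of Theorem 2.2.* We first check that Proposition E.1 or Theorem 2.1 applies.

Suppose $\alpha<1$. Take $\theta=\min(\alpha,1-\alpha)/40$, so that $m\le2d\omega^{-40}$. If $\eta m\le\omega^{-2}$, use Proposition E.1(a). If $\eta m>\omega^{-2}$ and $md\eta^4<\omega^8$, use Proposition E.1(b). Otherwise $mdh^4\ge\omega^8$ and $dh^2\ge\omega^4\sqrt{d/m}\ge\omega^8$, so (2) holds.

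Suppose $\alpha\ge1$. Take $\theta=\min(1,\iota)/40$. If $\eta\le d^{-\alpha-\iota}$, use Proposition E.1(a). If $\eta\ge d^{-1/2+\iota}$, then $dh^2\ge d^{2\iota}$ and $mdh^4\ge(dh^2)^2$, so (2) holds.

When Proposition E.1 applies, take $t=\lfloor\omega\rfloor$. When Theorem 2.1 applies, take $t=\lceil n\omega\rceil\le d^2$. In both cases $\min_{s<t}\operatorname{err}(W_s)=\Omega(\omega/t)$. The theorem follows with $\theta'=\theta/2$. ∎

## F The matching guarantee

*Proof of Theorem 2.3.* Here $i$ ranges over all examples, $R=\sum_ir_i\le1$ and $\tau_s=\eta\sum_{s'<s}R(s')$. Define
$$\bar\tau=\frac{1000}{\gamma^2}\Big(\eta K^2+\frac{K+\ln t}m\Big),\qquad L=\frac{\gamma\sqrt m\,\bar\tau}8,\qquad a^*=a(0)+L\bar a,\qquad B=K\epsilon_N .$$
If $C$ is large enough, the hypotheses give
$$B\le\gamma\sqrt m/100,\qquad B\bar\tau\le1/100.\tag{17}$$
We prove by induction that, for all $s\le t$ and all $j$,
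$$\tau_s\le\bar\tau,\qquad\|a(s)-a^*\|\le2L,\qquad|c_j(s)-1|\le\tfrac12,\qquad\epsilon_N\|v_j(s)-v_j(0)\|\le\tfrac14.\tag{18}$$
This is clear for $s=0$. Assume it for all $s<t'$, where $t'\le t$.

**Step 1: The features move little.** Since $\|\Sigma\|\le1$, the factor $N_j$ is $1$-Lipschitz in $v_j$, and $\|\Sigma v_j\|\le N_j$. So at every time $s<t'$ we have $N_j\ge\frac34N_j(0)$. With (1), this gives
$$|z_{ji}-z_{ji}(0)|\le3K\epsilon_N\|v_j-v_j(0)\|,\qquad|z_{ji}|\le2K,\qquad\phi_{ji}\le3K,\qquad\|\nabla_{v_j}z_{ji}\|\le4K\epsilon_N .$$

Let $A_j(s)=\eta\sum_{s'<s}R(s')|a_j(s')|$. Summing the updates gives, for $s\le t'$,
$$|c_j(s)-1|\le2KA_j(s),\qquad K\epsilon_N\|v_j(s)-v_j(0)\|\le6B^2A_j(s).\tag{19}$$
For $s<t'$ it follows that
$$|\phi_{ji}(s)-\phi_{ji}(0)|\le2K|c_j-1|+|z_{ji}-z_{ji}(0)|\le22B^2A_j(s).$$
By the triangle inequality and (18), $\|A(s)\|\le\bar\tau(2+3L)$. Therefore (17) yields
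$$\|\phi_i(s)-\phi_i(0)\|\le22B^2\bar\tau(2+3L)\le\tfrac1{64}\min\big(\gamma\sqrt m,\ \gamma^2m\bar\tau\big).$$
Using $\|a(0)\|\le2$ and $|f_i(0)|\le K$, we conclude that
$$y_i\langle\bar a,\phi_i(s)\rangle\ge\frac{\gamma\sqrt m}2,\qquad y_i\langle a^*,\phi_i(s)\rangle\ge\frac{\gamma^2m\bar\tau}{16}-K-\frac{\gamma^2m\bar\tau}{32}\ge\ln t.\tag{20}$$

**Step 2: The potential.** The output is linear in $a$. By convexity of $\ell$ and (20),
$$g(y_if_i)\,y_i\langle a-a^*,\phi_i\rangle\le\ell(\ln t)\le1/t .$$
Expanding the square gives
$$\|a(s+1)-a^*\|^2\le\|a(s)-a^*\|^2+2\eta/t+9\eta^2K^2mR(s).$$
Sum over $s<t'$, and use $\tau_{t'}\le\bar\tau+\eta\le2\bar\tau$ and $m\bar\tau\ge1$. We obtain
$$\|a(t')-a^*\|^2\le L^2+20\eta K^2m\bar\tau\le4L^2 .$$

**Step 3: The perceptron argument.** By (20),
$$\tfrac12\gamma\sqrt m\,\tau_{t'}\le\langle\bar a,a(t')-a(0)\rangle\le3L,$$
so $\tau_{t'}\le\frac34\bar\tau$. Consequently $A_j(t')\le K\bar\tau(m^{-1/2}+3\bar\tau)$. By (17) and (19), both $|c_j(t')-1|$ and $\epsilon_N\|v_j(t')-v_j(0)\|$ are at most
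$$6B^2\bar\tau(m^{-1/2}+3\bar\tau)<1/4 .$$
This completes the induction. In particular $\sum_{s<t}R(s)\le\bar\tau/\eta$.

**Step 4: The error.** For GD, $\operatorname{err}(W_s)\le2R(s)$, and the bound follows.

For SGD, $\operatorname{err}(W_s)\le2\,\mathbb E[R(s)\mid\text{past}]$. We use the martingale inequality of Ji & Telgarsky (2020, Lemma 4.3), in the form of Lemma E.2 of TEG. For the adapted variables $R(s)\in[0,1]$, it states that with probability at least $1-\delta$,
$$\sum_{s<t}\mathbb E[R(s)\mid\text{past}]\le4\sum_{s<t}R(s)+4\ln(1/\delta).$$
This gives the bound for SGD.

Finally, suppose the step size of $V$ is at most $\eta/\epsilon_N^2$. Then (19) holds with $B=K$, and the modified hypotheses give (17) with $B=K$. The proof uses $B$ only through these two displays, so the last statement follows. ∎
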